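# Optimal k-Labelset Reductions for Cost-Sensitive Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labelset methods learn a classifier for $K$ labels by solving sub-problems that involve only $k$ labels each. Their cost-sensitive versions accept any example-based criterion, but it has not been known how well a given criterion can be optimized in this way. In this work, we answer the question for every family of bounded costs and every $k$. We define a quantity called the labelset gap, and design a progressive method whose cost exceeds that of the best classifier in the model by at most this gap plus any desired tolerance. We then prove that no reduction using the sub-problem learner as a black box can do better without exponentially many calls or examples. For F1, Jaccard and subset 0/1 loss, the worst gap over all $K$ is $k^{-2}$ up to a factor $O(\log^2 k)$, so small labelsets suffice however many labels there are. In contrast, precision requires $k$ of order $\sqrt K$, and some monotone losses require $k\ge K/2$.

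**Keywords:** multi-label classification, cost-sensitive learning, labelset, learning reduction, polynomial approximation

## 1. Introduction

Multi-label classification (MLC) asks for the subset of $K$ labels that is relevant to an instance. Applications judge the predicted subset by different criteria, such as Hamming loss, F1 score and subset 0/1 loss. Cost-sensitive MLC (CSMLC) treats the criterion as part of the input and seeks one method that adapts to all of them.

A natural approach is to split the problem into small pieces. Random $k$-labelsets (RAkEL) (Tsoumakas and Vlahavas, 2007) trains multi-class classifiers on groups of $k$ labels and lets them vote. Progressive RAkEL (PRAkEL) (Wu and Lin, 2017) makes each piece cost-sensitive by filling in the other labels with a *reference label vector*, with the aim of being both general and efficient.

The analysis of PRAkEL bounds the overall training cost by the training costs of the sub-problems. Those costs can be large even when every sub-problem is solved optimally, so for general criteria the bounds do not compare the result with the best available classifier. The basic question behind the approach therefore remains: *which criteria can be optimized by learning $k$ labels at a time, and how large must $k$ be?*

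In this work, we answer the question in Section 4. Call a random reference vector *hidden* if any $k$ of its labels, taken together, are independent of the cost function. The *labelset gap* $\delta_k$ is the largest advantage that a hidden reference can have over the best constant prediction. Our main result, Theorem 4, states that the best guarantee available to a $k$-labelset reduction is exactly
$$\text{cost}\le \mathrm{OPT}+\delta_k,$$
up to an arbitrarily small tolerance. The theorem also gives the optimal additive term when OPT is multiplied by any factor $\alpha\geq 1$. The upper bound is attained by a new method, named moment $k$-labelsets (MOkEL). The lower bound covers every way of choosing sub-problems and combining their solutions.

We evaluate the gap for popular criteria in Section 5. For F1, Jaccard and subset 0/1 loss, labelsets of size about $\epsilon^{-1/2}$ are necessary and sufficient for excess cost $\epsilon$, regardless of how large $K$ is. The sample size must then grow as $K$ to a power of about $\epsilon^{-1/2}$, and this also suffices. Other criteria, including precision, cannot be optimized with labelsets of any fixed size.

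## 2. Problem Setup

We identify a vector in $\mathcal Y=\{0,1\}^K$ with a set of labels, and write $\mathbf a[S]$ for the restriction of $\mathbf a$ to a labelset $S$. Let $\Gamma$ be a nonempty family of cost functions $\mathbf c\colon\mathcal Y\to[0,1]$. Examples $(\mathbf x,\mathbf c)$ are drawn from an unknown distribution $\mathcal D$ on $\mathcal X\times\Gamma$. A classifier $h$, which may be randomized, has $\mathrm{cost}(h)=\mathrm E[\mathbf c(h(\mathbf x))]$. Given a class $\mathcal H$ of binary classifiers, the benchmark is the best *joint* choice of one classifier per label:
$$\mathrm{OPT}=\inf_{h\in\mathcal H^K}\mathrm{cost}(h).$$
We assume nothing about $\mathcal D$ beyond the usual measurability conditions.

Fix $1\le k\le K$. A *$k$-labelset learner* $\mathcal A$ for $\mathcal H$ receives a finite list of pairs $(\mathbf x_n,\mathbf c'_n)$ with $\mathbf c'_n\colon\{0,1\}^k\to\mathbb R_{\ge0}$. It returns some $g\colon\mathcal X\to\{0,1\}^k$ whose total cost on the list is no larger than that of any member of $\mathcal H^k$. Its outputs lie in a fixed class of Natarajan dimension at most $d$, where $d\geq 1$ is called the *dimension* of the learner. The learner is *exact* if its outputs lie in $\mathcal H^k$.

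A *$k$-labelset reduction* is a randomized algorithm that knows $\Gamma$, $\mathcal X$ and $d$, and has access to $\mathcal H$ only through $\mathcal A$. It draws $N$ examples, makes at most $Q$ adaptive calls to $\mathcal A$ on arbitrary lists, and outputs an arbitrary classifier. Its other computation is unrestricted. Binary relevance, RAkEL and all variants of PRAkEL are reductions of this kind.

A loss function $L$ defines the family $\Gamma=\{L(\mathbf y,\cdot)\mid \mathbf y\in\mathcal Y\}$ and the *score* $G=1-L$. For a true vector $\mathbf y$ and a prediction $\mathbf a$, we consider

- Hamming loss $(|\mathbf y\setminus\mathbf a|+|\mathbf a\setminus\mathbf y|)/K$;
- ranking loss, which equals $\frac{|\mathbf y\setminus\mathbf a|}{2|\mathbf y|}+\frac{|\mathbf a\setminus\mathbf y|}{2(K-|\mathbf y|)}$ if $0<|\mathbf y|<K$, and zero otherwise;
- subset 0/1 loss $[\![\mathbf a\ne\mathbf y]\!]$;
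- Tversky loss with parameters $\beta,\gamma\in(0,1]$, whose score is
$$G(\mathbf y,\mathbf a)=\frac{|\mathbf y\cap\mathbf a|}{|\mathbf y\cap\mathbf a|+\beta|\mathbf y\setminus\mathbf a|+\gamma|\mathbf a\setminus\mathbf y|},$$
and which includes F1 loss ($\beta=\gamma=1/2$), the other F-measures ($\beta+\gamma=1$) and Jaccard loss ($\beta=\gamma=1$);
- precision loss, whose score is $|\mathbf y\cap\mathbf a|/|\mathbf a|$.

A score with denominator zero is defined to be $[\![\mathbf a=\mathbf y]\!]$. Following Wu and Lin (2017), a loss is *normal* if correcting one predicted label never increases it.

Finally, let $\mathcal S$ be the collection of nonempty labelsets of size at most $k$, and let $D=|\mathcal S|\le K^k$. Put $\chi_S(\mathbf a)=(-1)^{|S\cap\mathbf a|}$. A function on $\mathcal Y$ has *degree at most $k$* if it has the form $q=q_\emptyset+\sum_{S\in\mathcal S}q_S\chi_S$. For $\mathbf v\in\mathbb R^{\mathcal S}$, we write $q[\mathbf v]=q_\emptyset+\sum_{S}q_Sv_S$.

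## 3. Related Work

General CSMLC methods include probabilistic classifier chains (Dembczynski et al., 2010), the condensed filter tree (Li and Lin, 2014) and cost-sensitive label embedding (Huang and Lin, 2017). The closest to our work is PRAkEL (Wu and Lin, 2017), from which we take the ideas of reference vectors and progressively defined costs. Its training bounds cover Hamming and ranking loss, as well as normal costs when the labelsets are disjoint.

Another line of work studies Bayes predictions and consistent surrogates. It includes an exact inference rule for F1 (Dembczynski et al., 2011), calibrated surrogates for F1 (Zhang et al., 2020), and dimension bounds and approximate surrogates for Jaccard loss (Zhang, 2026). Mao et al. (2024) give surrogate bounds for broad families of losses. These results control the target loss through a probability model or a jointly minimized surrogate. Raman et al. (2023) relate the learnability of a multi-label class to that of its coordinates, which is a statistical question. Okoroafor (2026) shows, by encoding Max-Cut, that separate minimizers for two classes need not yield an efficient joint minimizer. We are not aware of earlier work that determines the optimal guarantee of labelset reductions.

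Our characterization is similar in spirit to the optimality of polynomial regression (Kalai et al., 2008) among statistical query algorithms over product distributions (Dachman-Soled et al., 2015), and to the theorem of Raghavendra (2008) for constraint satisfaction. The labelset gap is the integrality gap of a local-consistency relaxation in the style of Sherali and Adams (1990). For two complementary costs, our duality lemma corresponds to the equivalence between bounded indistinguishability and approximate degree (Bogdanov et al., 2016).

Several tools are borrowed. The training loop is online gradient descent (Zinkevich, 2003) with approximate projections computed from an optimization oracle, as in Kakade et al. (2009). The correction of moments in Lemma 2 adapts an idea of Alon et al. (2003). The use of Markov's inequality follows Nisan and Szegedy (1994). The quadratic rate in Theorem 6 was suggested by quantum oracle identification (Kothari, 2014), although the proof is classical.

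## 4. Proposed Method

MOkEL keeps an ensemble $v_S\colon\mathcal X\to[-1,1]$ for each $S\in\mathcal S$. The value $v_S(\mathbf x)$ is a weighted vote on the parity of the labels in $S$. The method differs from PRAkEL in two respects. The sub-problem costs come from a low-degree *lower bound* on the original cost, and majority voting is replaced by a rule fitted to $\Gamma$. Throughout this section, we fix a factor $\alpha\ge1$.

### 4.1. Framework

A *voting rule with slack $\tau$ and bound $B$* assigns to each $\mathbf v\in[-1,1]^{\mathcal S}$ a distribution $\rho_{\mathbf v}$ on $\mathcal Y$. For each $\mathbf c\in\Gamma$, it also provides a function $q_{\mathbf v,\mathbf c}$ of degree at most $k$, with nonconstant coefficients in $[-B,B]$, such that
$$q_{\mathbf v,\mathbf c}\le\alpha\mathbf c\ \text{ on }\mathcal Y,\qquad \mathrm E_{\mathbf b\sim\rho_{\mathbf v}}[\mathbf c(\mathbf b)]\le q_{\mathbf v,\mathbf c}[\mathbf v]+\tau. \tag{1}$$
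Algorithm 1 turns any voting rule into a reduction. In it, we identify a function with its values on the training set and write $\langle f,f'\rangle=\frac1N\sum_nf_nf'_n$.

**Algorithm 1: MOkEL**

*Input:* examples $\{(\mathbf x_n,\mathbf c_n)\}_{n=1}^N$, learner $\mathcal A$, voting rule, number of iterations $M$.

1. Set $\eta=1/(B\sqrt M)$, $\sigma=1/(8M)$, and $v_S=0$ for all $S\in\mathcal S$.
2. For $m=1,\dots,M$:
   - Store $\mathbf v^m=(v_S)_{S\in\mathcal S}$. Let $w^m_{S,n}$ be the coefficient of $\chi_S$ in $q_{\mathbf v^m(\mathbf x_n),\mathbf c_n}$.
   - For each $S\in\mathcal S$, set $z_n=v^m_S(\mathbf x_n)-\eta w^m_{S,n}$, let $\chi$ be the $\pm1$ parity of the first $|S|$ of $k$ bits, and repeat:
     - Call $\mathcal A$ with $\mathbf c'_n=(v_S(\mathbf x_n)-z_n)\chi+|v_S(\mathbf x_n)-z_n|$ to get $g$. Put $f=\chi\circ g$.
     - If $\langle v_S-z,v_S-f\rangle\le1/(2M)$, leave the loop. Otherwise set $v_S\leftarrow(1-\sigma)v_S+\sigma f$.

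*Prediction for $\mathbf x$:* draw $m$ uniformly from $\{1,\dots,M\}$, and output a sample from $\rho_{\mathbf v^m(\mathbf x)}$.

**Theorem 1** *MOkEL makes at most $16M^2D$ calls, and its output $h$ satisfies*
$$\mathrm E[\mathrm{cost}(h)]\le\alpha\,\mathrm{OPT}+\tau+\frac{3BD}{2\sqrt M}+O\left(\sqrt{\frac{M^2Dd\,(k+\ln N)}{N}}\right).$$

**Proof** An inner loop starts with $\|v_S-z\|^2\le\eta^2B^2=1/M$. Each update decreases this quantity by more than $\sigma/M-4\sigma^2=1/(16M^2)$. Hence the loop makes at most $16M$ calls.

Fix $h^*\in\mathcal H^K$, and let $f_S^*=\chi_S\circ h^*$. When the loop ends, $v_S$ has its next value $v_S^{m+1}$, and the guarantee of $\mathcal A$ gives
$$\langle v_S-z,v_S-f_S^*\rangle\le\langle v_S-z,v_S-f\rangle\le1/(2M).$$
Therefore,
$$\|v_S^{m+1}-f_S^*\|^2\le\|z-f_S^*\|^2+\frac1M\le\|v_S^m-f_S^*\|^2-2\eta\langle w_S^m,v_S^m-f_S^*\rangle+\frac2M.$$
Since $\|v^1_S-f^*_S\|=1$, summing over $m$ yields
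$$\frac1M\sum_m\langle w_S^m,v_S^m-f_S^*\rangle\le\frac{3B}{2\sqrt M}.$$
By (1), the expected cost of $\rho_{\mathbf v^m(\mathbf x_n)}$ on the $n$-th example is at most
$$\alpha\mathbf c_n(h^*(\mathbf x_n))+\tau+\sum_Sw^m_{S,n}\big(v^m_S(\mathbf x_n)-f^*_S(\mathbf x_n)\big).$$
Thus the training cost of $h$ is at most $\alpha$ times that of $h^*$, plus $\tau+3BD/(2\sqrt M)$.

It remains to pass to $\mathcal D$. Each $v^m_S$ has the form $\sum_{j=0}^{16M^2-1}\sigma(1-\sigma)^jf_j$, where $f_j$ is zero or the parity of an output of $\mathcal A$. By Natarajan's lemma, the outputs of $\mathcal A$ have at most $(4^kN)^d$ restrictions to $N$ points. The voting rule is fixed in advance, so the functions $(\mathbf x,\mathbf c)\mapsto\mathrm E_{\mathbf b\sim\rho_{\mathbf v(\mathbf x)}}[\mathbf c(\mathbf b)]$ with $\mathbf v$ of this form have at most $((4^kN)^d+1)^{16M^2D}$ restrictions. Symmetrization and Massart's lemma bound their expected uniform deviation by the last term of the theorem (see Shalev-Shwartz and Ben-David, 2014, Chapters 26 and 29). We finish by taking expectations and then the infimum over $h^*$. ■

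### 4.2. Hidden Reference Label Vectors

We now determine how small the slack can be. A finitely supported random pair $(\mathbf c,\tilde{\mathbf y})\in\Gamma\times\mathcal Y$ is *$k$-hidden* if $\tilde{\mathbf y}[S]$ is independent of $\mathbf c$ for every $k$-labelset $S$. Equivalently, the conditional moments $\mathrm E[\chi_S(\tilde{\mathbf y})\mid\mathbf c]$ for $S\in\mathcal S$ do not depend on $\mathbf c$. The *labelset gap* is
$$\delta_k(\Gamma,\alpha)=\sup_{(\mathbf c,\tilde{\mathbf y})\ k\text{-hidden}}\left\{\min_{\mathbf b\in\mathcal Y}\mathrm E[\mathbf c(\mathbf b)]-\alpha\,\mathrm E[\mathbf c(\tilde{\mathbf y})]\right\}. \tag{2}$$
This quantity involves neither instances nor classifiers.

**Lemma 2** *For every $\epsilon>0$, there is a voting rule with slack $\delta_k(\Gamma,\alpha)+\epsilon$ and bound $\alpha^2/\epsilon$.*

**Proof** See Appendix A. ■

The rule gives each cost its own *distribution* of reference vectors, namely the cheapest one whose moments approximately match the votes. Since all costs are matched to the same votes, these references are approximately hidden. Definition (2) then supplies one randomized prediction that competes with all of them.

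### 4.3. Optimality

For the lower bound, we plant a classifier that behaves like a hidden reference among many decoys. The next lemma also allows the reference to be visible on a few instances, which is needed in Section 5.4.

Let $\mathcal X$ be finite. For each $\mathbf x\in\mathcal X$, let $P_{\mathbf x}$ be a finitely supported law of a pair $(\mathbf c,\tilde{\mathbf y})\in\Gamma\times\mathcal Y$. Call $\mathbf x$ *informative for $S$* if $\tilde{\mathbf y}[S]$ and $\mathbf c$ are dependent under $P_{\mathbf x}$. Let $\Delta$ be the expression in braces in (2), evaluated under $P_{\mathbf x}$ and averaged over $\mathcal X$.

**Lemma 3** *Suppose that under each $P_{\mathbf x}$, every cost in the support has probability at least $1/\lambda$. Suppose also that for each $k$-labelset $S$, the probability that more than $\ell$ of $N$ independent uniform instances are informative for $S$ is at most $\xi$. Then for every reduction and every integer $r\ge1$, there exist $\mathcal H$ with $|\mathcal H|\le K2^r$, an exact learner and a distribution $\mathcal D$ such that*
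$$\mathrm E[\mathrm{cost}(h)]\ge\alpha\,\mathrm{OPT}+\Delta-\frac N{|\mathcal X|}-K^k\left(\xi+\frac{\lambda^\ell kQ}{2^r}\right).$$

**Proof** See Appendix A. ■

**Theorem 4 (Main theorem)** *Let $\Gamma$ be any family of costs, $1\le k\le K$, $\alpha\ge1$ and $0<\epsilon\le1$.*

*(a) MOkEL, with $Q=\mathrm{poly}(K^k,\alpha,1/\epsilon)$ calls and $N=d\ln(2d)\cdot\mathrm{poly}(K^k,\alpha,1/\epsilon)$ examples, satisfies*
$$\mathrm E[\mathrm{cost}(h)]\le\alpha\,\mathrm{OPT}+\delta_k(\Gamma,\alpha)+\epsilon$$
*for every $\mathcal H$, every $k$-labelset learner of dimension $d$, and every $\mathcal D$.*

*(b) For all sufficiently large $d$, there is a finite $\mathcal X$ with the following property. For every $k$-labelset reduction with $N,Q\le2^{d/(2k)}$, there exist $\mathcal H$, an exact learner of dimension $d$, and $\mathcal D$ such that*
$$\mathrm E[\mathrm{cost}(h)]\ge\alpha\,\mathrm{OPT}+\delta_k(\Gamma,\alpha)-\epsilon.$$

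**Proof** For (a), apply Lemma 2 with $\epsilon/3$. Choose $M$ and then $N$ so that each of the last two terms in Theorem 1 is at most $\epsilon/3$.

For (b), let $r=\lfloor d/k-\log_2K\rfloor$ and $|\mathcal X|=2^r$. Choose a $k$-hidden pair within $\epsilon/2$ of the supremum in (2), and let every $P_{\mathbf x}$ be its law. No instance is informative, so Lemma 3 applies with $\ell=\xi=0$. Since $|\mathcal H^k|\le2^d$, the Natarajan dimension is at most $d$. The error terms $N2^{-r}$ and $kK^kQ2^{-r}$ tend to zero as $d$ grows. ■

## 5. Results for Popular Criteria

We now take $\alpha=1$ and write $\delta_k(L)$ for the gap of a loss $L$. By Theorem 4, this is the optimal excess cost of $k$-labelset reductions. Table 1 summarizes the results.

| Loss function | Labelset gap |
|---|---|
| Hamming, ranking | $0$ for every $k$ |
| F1, Jaccard, subset 0/1 | $O(\ln^2k/k^2)$ for all $K$, and at least $\frac1{2(k+1)^2}$ if $K\ge4(k+1)^2$ |
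| Mixtures of Hamming, ranking, F1 and Jaccard | $O(\ln^2k/k^2)$ for all $K$ |
| Precision | above $1/4$ until $k$ is of order $\sqrt K$ |
| Worst normal loss | at least $1/2$ for $k<K/2$, when $K\equiv2\pmod 4$ |

Table 1: Optimal excess cost of $k$-labelset reductions.

### 5.1. Analysis Setup

For a distribution $\mu$ of $\mathbf y$, let $U(\mu)=\max_{\mathbf b}\mathrm E[G(\mathbf y,\mathbf b)]$. Let $U_k(\mu)$ be the maximum of $\mathrm E[G(\mathbf y,\tilde{\mathbf y})]$ over references such that $\tilde{\mathbf y}[S]$ is independent of $\mathbf y$ for every $k$-labelset $S$. Then
$$\delta_k(L)=\sup_\mu\big(U_k(\mu)-U(\mu)\big).$$
A *majorant* for $\mathbf y$ is a function $p_{\mathbf y}\ge G(\mathbf y,\cdot)$ of degree at most $k$.

**Lemma 5** *$U_k(\mu)$ is the minimum of $\max_{\mathbf a}\mathrm E_{\mathbf y\sim\mu}[p_{\mathbf y}(\mathbf a)]$ over all choices of majorants.*

**Proof** See Appendix A. ■

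The scores of Hamming and ranking loss have degree one and are their own majorants, so their gap is zero. For the other criteria, the key point is that majorants may depend on $\mu$ and need not approximate the score. We use two known facts.

- **Fact A** (Sachdeva and Vishnoi, 2013, Theorem 3.3, shifted by a constant). For $0<\epsilon\le1/2$ and $\Lambda\ge\ln(1/\epsilon)$, there is an explicit polynomial $\Phi$ of degree $O(\sqrt{\Lambda\ln(1/\epsilon)})$ with $e^{-w}\le\Phi(w)\le e^{-w}+\epsilon$ on $[0,\Lambda]$.
- **Fact B** (Markov's inequality). If a polynomial $\varphi$ of degree at most $j$ maps $[0,1]$ into $[0,A]$, then $|\varphi'|\le j^2A$ on $[0,1]$.

### 5.2. Criteria for Which Small Labelsets Suffice

**Theorem 6** *For subset 0/1 loss and $k\ge2$, $\delta_k(L)=O(\ln^2k/k^2)$, uniformly in $K$.*

**Proof** Fix $\mu$ and $\epsilon\le1/2$, and let $\Lambda=\ln(1/\epsilon)/\epsilon$. Let $\mu_i(\mathbf y)$ be the probability that a draw from $\mu$ first differs from $\mathbf y$ at label $i$. Then $\sum_i\mu_i(\mathbf y)\le1$. Define
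$$W_{\mathbf y}(\mathbf a)=\Lambda\sum_i\mu_i(\mathbf y)[\![\mathbf a[i]\ne\mathbf y[i]]\!],\qquad p_{\mathbf y}=\Phi(W_{\mathbf y}).$$
The function $W_{\mathbf y}$ has degree one, takes values in $[0,\Lambda]$, and vanishes at $\mathbf y$. Hence $p_{\mathbf y}(\mathbf a)\ge[\![\mathbf a=\mathbf y]\!]$.

Fix $\mathbf a$, and put $t=\max(U(\mu),\epsilon)$, so that $e^{-\Lambda t}\le\epsilon$. For a bit string $z$ of length $j\le K$, let $\mu(z)$ be the probability that $\mathbf y$ starts with $z$, and define
$$V(z)=\sum_{\mathbf y\text{ starting with }z}\mu(\mathbf y)\exp\Big(-\Lambda\sum_{i>j}\mu_i(\mathbf y)[\![\mathbf a[i]\ne\mathbf y[i]]\!]\Big).$$
Clearly $V(z)\le\mu(z)$. We show by downward induction on $j$ that $V(z)\le t+\epsilon\mu(z)$.

For $j=K$, this holds because $U(\mu)=\max_{\mathbf y}\mu(\mathbf y)$. For $j<K$, let $z'$ extend $z$ by $\mathbf a[j+1]$, and let $z''$ extend it by the opposite bit. Write $\mu'=\mu(z')$ and $\mu''=\mu(z'')$. Then
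$$V(z)=V(z')+e^{-\Lambda\mu'}V(z'').$$
If $\mu'\ge t$, this is at most $(t+\epsilon\mu')+\epsilon\mu''$. If $\mu'<t$, convexity gives $te^{-\Lambda\mu'}\le t-\mu'+\epsilon\mu'$, and so
$$V(z)\le\mu'+e^{-\Lambda\mu'}(t+\epsilon\mu'')\le t+\epsilon(\mu'+\mu'').$$
This completes the induction.

For the empty string, we obtain $\mathrm E[e^{-W_{\mathbf y}(\mathbf a)}]\le t+\epsilon$, and therefore $\mathrm E[p_{\mathbf y}(\mathbf a)]\le U(\mu)+3\epsilon$. The degree of $p_{\mathbf y}$ is $O(\epsilon^{-1/2}\ln(1/\epsilon))$. It is at most $k$ when $\epsilon=C\ln^2k/k^2$ for a large constant $C$, and Lemma 5 applies. If this $\epsilon$ exceeds $1/2$, the claim follows from $\delta_k\le1$. ■

The next theorem covers F1 and Jaccard loss, as well as the composite of Hamming and F1 loss used by Wu and Lin (2017).

**Theorem 7** *Let $0<\kappa\le1/2$. Let $L$ be a convex combination of Hamming loss, ranking loss and Tversky losses with $\beta,\gamma\in[\kappa,1]$. For $k\ge2$, $\delta_k(L)=O(\ln^2k/(\kappa k)^2)$, uniformly in $K$.*

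**Proof** Fix $\mu$ and $\epsilon\le1/2$, and let $\Lambda=\ln(1/\epsilon)/(\kappa\epsilon)$. Give label $i$ the weight $u_i=\mathrm E[\mathbf y[i]/|\mathbf y|]$, where $0/0=0$. Write $u(R)=\sum_{i\in R}u_i$. The total weight is at most one.

Given $\mathbf a$, list its labels by increasing weight. Let $R$ be the longest initial segment with $u(R)\le\epsilon$, and let $\mathbf b=\mathbf a\setminus R$. For every $j\in\mathbf b$, we have
$$u(R\cup\{j\})>\epsilon\quad\text{and}\quad u_i\le u_j\text{ for all }i\in R. \tag{3}$$
For each component loss, we construct majorants such that, for all $\mathbf a$,
$$p_{\mathbf y}(\mathbf a)\le G(\mathbf y,\mathbf b)+\frac1\kappa\left(\frac{|\mathbf y\cap R|}{|\mathbf y|}+3\epsilon\right). \tag{4}$$
For Hamming and ranking loss, take $p_{\mathbf y}=G(\mathbf y,\cdot)$. Deleting $R$ increases either loss by at most $|\mathbf y\cap R|/|\mathbf y|$, so (4) holds.

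Now consider a Tversky loss. For $\mathbf y=\emptyset$, take $p_{\mathbf y}(\mathbf a)=\Phi(\Lambda u(\mathbf a))$. This is at least $[\![\mathbf a=\emptyset]\!]$ and, by (3), at most $[\![\mathbf b=\emptyset]\!]+2\epsilon$.

For $s=|\mathbf y|\ge1$, let $\omega_i=1-\beta$ for $i\in\mathbf y$ and $\omega_i=\gamma$ otherwise. The denominator of the score is $Z(\mathbf a)=\beta s+\sum_{i\in\mathbf a}\omega_i$. Define
$$W_\theta(\mathbf a)=\sum_{i\in\mathbf a}\omega_i\min(\theta,\Lambda u_i),\qquad p_{\mathbf y}(\mathbf a)=|\mathbf y\cap\mathbf a|\int_0^\infty e^{-\theta\beta s}\,\Phi(W_\theta(\mathbf a))\,d\theta. \tag{5}$$
Here $W_\theta\in[0,\Lambda]$ and $\theta\beta s+W_\theta\le\theta Z$. Hence $p_{\mathbf y}\ge G(\mathbf y,\cdot)$, and its degree is at most $1+\deg\Phi$.

To prove (4), fix $\theta$ and distinguish two cases. If $\theta\le\Lambda u_j$ for all $j\in\mathbf b$, then $\theta\beta s+W_\theta(\mathbf a)\ge\theta Z(\mathbf b)$. Otherwise, choose $j\in\mathbf b$ with $\Lambda u_j<\theta$. By (3), $\Lambda u_i<\theta$ throughout $R\cup\{j\}$, and so
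$$\frac{\theta\beta s}2+W_\theta(\mathbf a)\ge\Lambda\sum_{i\in R\cup\{j\}}u_i\Big(\omega_i+\frac\beta2[\![i\in\mathbf y]\!]\Big)\ge\kappa\Lambda\epsilon=\ln\frac1\epsilon.$$
In both cases,
$$e^{-\theta\beta s-W_\theta(\mathbf a)}\le e^{-\theta Z(\mathbf b)}+\epsilon e^{-\theta\beta s/2}.$$
Integrating and adding the error of $\Phi$ gives $p_{\mathbf y}(\mathbf a)\le|\mathbf y\cap\mathbf a|/Z(\mathbf b)+3\epsilon/\beta$. Since $Z(\mathbf b)\ge\beta s$, inequality (4) follows.

The vector $\mathbf b$ depends on neither $\mathbf y$ nor the component loss, so (4) is preserved by convex combinations. Moreover, $\mathrm E[|\mathbf y\cap R|/|\mathbf y|]=u(R)\le\epsilon$. Therefore,
$$\mathrm E[p_{\mathbf y}(\mathbf a)]\le U(\mu)+4\epsilon/\kappa\quad\text{for all }\mathbf a. \tag{6}$$
The degree is $O(\ln(1/\epsilon)/\sqrt{\kappa\epsilon})$. We take $\epsilon=C\ln^2k/(\kappa k^2)$ and conclude as in Theorem 6. ■

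The exponent two in these bounds cannot be improved.

**Theorem 8** *For Tversky loss, $\delta_k(L)\ge(k+1)^{-2}-1/(\gamma K)$. The same bound with $\gamma=1$ holds for subset 0/1 loss.*

**Proof** Let $\mu$ be uniform on the singletons $\{i\}$. A prediction of size $t\geq1$ has expected Tversky score $(t/K)/(1+\gamma(t-1))$, so $U(\mu)\le1/(\gamma K)$. For subset 0/1 loss, $U(\mu)=1/K$.

Take optimal majorants $p_1,\dots,p_K$ from Lemma 5. They are nonnegative, satisfy $p_i(\{i\})\ge1$, and have average at most $U_k(\mu)$ everywhere. Let $\mathbf a$ contain each label independently with probability $t$, and put
$$\varphi(t)=\frac1K\sum_i\mathrm E\big[\mathbf a[i]\,p_i(\mathbf a)\big].$$
This polynomial has degree at most $k+1$ and maps $[0,1]$ into $[0,U_k(\mu)]$. Furthermore, $\varphi'(0)=\frac1K\sum_ip_i(\{i\})\ge1$. Fact B gives $U_k(\mu)\ge(k+1)^{-2}$. ■

### 5.3. Criteria That Require Large Labelsets

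Normality suffices for the training bound of PRAkEL. It does not suffice for any labelset reduction to approach OPT with small $k$.

**Theorem 9** *(a) For precision loss, $\delta_k(L)>1/4$ whenever $K$ is even and $K\ge48k^2$. On the other hand, $k=O(\sqrt K\ln(2/\epsilon))$ suffices for $\delta_k(L)\le\epsilon$.*

*(b) For every $K\equiv2\pmod4$, there is a normal loss with $L(\mathbf y,\mathbf y)=0$ whose gap is at least $1/2$ for all $k<K/2$ and all $\alpha\ge1$.*

**Proof** (a) Let $\mathbf y$ be the first or the second half of the labels, with equal probability. Then $U(\mu)=1/2$. Write $U_k=U_k(\mu)$, and take majorants with $p_1+p_2\le2U_k$. Let $\varphi(t_1,t_2)$ be the mean of $p_1$ when the labels of the two halves are selected independently with probabilities $t_1$ and $t_2$. This polynomial has degree at most $k$ and takes values in $[0,2U_k]$.

At $t=6/K$, the selection from one half is nonempty with probability at least $1-e^{-3}>0.95$. Hence $\varphi(t,0)\ge0.95$ and $\varphi(0,t)\le2U_k-0.95$. Applying Fact B along both axes gives
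$$1.9-2U_k\le\varphi(t,0)-\varphi(0,t)\le4tk^2U_k\le U_k/2.$$
Thus $U_k\ge0.76$.

For the upper bound, a scaled Chebyshev polynomial $C$ of degree $O(\sqrt K\ln(2/\epsilon))$ satisfies $C(0)=1$ and $|C|\le\epsilon/2$ on $[1,K]$. Then $|\mathbf y\cap\mathbf a|(1-C(|\mathbf a|))/|\mathbf a|$ is a polynomial within $\epsilon/2$ of the score for $\mathbf y\neq\emptyset$. The polynomial $C(|\mathbf a|)$ does the same for $\mathbf y=\emptyset$. Adding $\epsilon/2$ gives majorants that exceed the score by at most $\epsilon$.

(b) Let $K=2j$ with $j$ odd. Let the loss be one if more than $j$ labels are wrong, or if exactly $j$ are wrong and an odd number of these lie in the first half. Otherwise let it be zero. This loss is normal.

Draw $\mathbf y$ uniformly from $\{\mathbf 0,\mathbf 1\}$. Because $j$ is odd, $L(\mathbf 0,\mathbf b)+L(\mathbf 1,\mathbf b)=1$ for all $\mathbf b$, so every constant prediction has cost $1/2$. Now let $\tilde{\mathbf y}=(\mathbf z,\mathbf 1-\mathbf z)$, where $\mathbf z\in\{0,1\}^j$ is uniform of even weight if $\mathbf y=\mathbf 0$, and uniform of odd weight otherwise. Then $L(\mathbf y,\tilde{\mathbf y})=0$. Any $k<j$ labels of $\tilde{\mathbf y}$ depend on fewer than $j$ bits of $\mathbf z$, and such bits are uniform in both cases. Hence the pair is $k$-hidden. ■

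### 5.4. Analysis of Time and Sample Complexity

The number of calls in Theorem 4 is polynomial in $K^k$, but the voting rule of Lemma 2 involves linear programs of size exponential in $K$. For the F-measures, this can be avoided. We count arithmetic operations, comparisons and evaluations of elementary functions at unit cost. We exclude the time spent in $\mathcal A$ and in the classifiers it returns.

**Theorem 10** *Fix a convex combination $L$ of Hamming loss, ranking loss and finitely many Tversky losses with $\beta+\gamma=1$. For every $0<\epsilon\le1/2$, MOkEL attains $\mathrm E[\mathrm{cost}(h)]\le\mathrm{OPT}+\epsilon$ with $k=O(\epsilon^{-1/2}\ln(1/\epsilon))$, using $\mathrm{poly}(K^k,d,1/\epsilon)$ examples, calls and operations for training and for each prediction.*

**Proof** Choose $\kappa$ as in Theorem 7, and let $\tau_0=4\epsilon/\kappa$. By Theorem 1, after rescaling $\epsilon$, it suffices to compute a voting rule with slack $\tau_0+\epsilon$ and bound $B=5/\kappa$.

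For a distribution $\mu$ on $\mathcal Y$, let $p^\mu_{\mathbf y}$ be the majorants from Theorem 7. They are defined for every $\mathbf y$ and take values in $[0,2/\kappa]$. Let $\mathbf b^\mu$ attain $U(\mu)$, and put
$$\hat p^\mu_{\mathbf y}=p^\mu_{\mathbf y}+U(\mu)+\tau_0-\mathrm E_{\mathbf y'\sim\mu}[p^\mu_{\mathbf y'}].$$
By (6), these are still majorants. Their values, and hence their coefficients, are bounded by $B$. Their $\mu$-average is the constant $U(\mu)+\tau_0$. Thus, for any $\mathbf v\in[-1,1]^{\mathcal S}$, the function
$$g^\mu(\mathbf y)=\hat p^\mu_{\mathbf y}[\mathbf v]-G(\mathbf y,\mathbf b^\mu)$$
has $\mu$-mean $\tau_0$ and absolute value at most $A=B(D+1)+1$.

Run exponential weights (Freund and Schapire, 1997) over $\mathcal Y$ for $J$ steps, with
$$\mu_t(\mathbf y)\propto\exp\Big(\frac{\sqrt{K/J}}A\sum_{t'<t}g^{\mu_{t'}}(\mathbf y)\Big).$$
The standard regret bound for $2^K$ experts gives $\frac1J\sum_tg^{\mu_t}(\mathbf y)\le\tau_0+2A\sqrt{K/J}$ for every $\mathbf y$. Choose $J=\lceil4A^2K/\epsilon^2\rceil$. Let $\rho_{\mathbf v}$ be uniform on the list of vectors $\mathbf b^{\mu_t}$, and let $q_{\mathbf v,L(\mathbf y,\cdot)}=1-\frac1J\sum_t\hat p^{\mu_t}_{\mathbf y}$. Then (1) holds with the required slack and bound.

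It remains to implement one step. When $\beta+\gamma=1$, all $\omega_i$ in (5) equal $\gamma$. Each $g^\mu$ is therefore affine in $\mathbf y$ on each slice $|\mathbf y|=s$, and $\mu_t$ has product form on each slice. The usual recursion for elementary symmetric polynomials computes $\Pr(|\mathbf y|=s)$ and $\Pr(i\in\mathbf y,|\mathbf y|=s)$ in polynomial time. These probabilities determine $u$ and every expectation above.

For each value of $|\mathbf b|$, the expected score is affine in $\mathbf b$, so sorting finds $\mathbf b^{\mu_t}$, as in Dembczynski et al. (2011). Finally, between consecutive breakpoints $\Lambda u_i$, the integrand in (5) is $e^{-\theta\beta s}$ times a polynomial in $\theta$ and $\mathbf a$. Its at most $D+1$ coefficients as a function of $\mathbf a$ can be integrated in closed form. ■

One might hope to keep the linear dependence on $K$ that motivates PRAkEL. The last theorem shows that, for any fixed $k$, the exponent of $K$ in the sample size must grow as the excess cost shrinks.

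**Theorem 11** *Let $L$ be F1, Jaccard or subset 0/1 loss. Let $j\ge2$ be an integer, $K\ge4j^2$ and $1\le k\le K$. For all sufficiently large $d$, every $k$-labelset reduction with $Q\le2^{d/(2k)}$ and*
$$N\le\frac{d}{30k\log_2(4j^2)}\left(\frac K{4j^2k}\right)^j$$
*has $\mathrm E[\mathrm{cost}(h)]\ge\mathrm{OPT}+1/(4j^2)$ on some problem with an exact learner of dimension $d$.*

**Proof** Let $\lambda=4j^2$ and $r=\lfloor d/k-\log_2K\rfloor$. Let $\mathcal X$ consist of the pairs $(T,i)$, where $T$ is a $\lambda$-labelset and $1\le i\le2^r$.

At $(T,i)$, let $\mathbf y$ be a uniform singleton in $T$. The proof of Theorem 8, applied to the labels in $T$, gives a $(j-1)$-hidden reference $\tilde{\mathbf y}\subseteq T$ with expected score at least $1/j^2=4/\lambda$. Every constant prediction has expected score at most $2/\lambda$. Hence $\Delta\ge2/\lambda$.

The instance $(T,i)$ can be informative for $S$ only if $|S\cap T|\ge j$. For a uniform instance, this has probability at most $\pi=(k\lambda/K)^j$. Put $\ell=\lfloor r/(4\log_2\lambda)\rfloor$, so that $\lambda^\ell\le2^{r/4}$. For large $d$, the assumption on $N$ gives $N\pi\le(\ell+1)/6$. The probability of more than $\ell$ informative draws is therefore at most
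$$\left(\frac{eN\pi}{\ell+1}\right)^{\ell+1}\le2^{-\ell-1}.$$
With $\xi=2^{-\ell-1}$, all error terms in Lemma 3 tend to zero as $d$ grows. ■

For $\epsilon=1/(4j^2)$, the exponent of $K$ is thus at least $1/(2\sqrt\epsilon)$. By Theorems 4, 6 and 7, an exponent $O(\epsilon^{-1/2}\ln(1/\epsilon))$ suffices. This cost comes from learning few labels at a time: exhaustive search over $\mathcal H^K$ solves the same problems with $O(Kd/\epsilon^2)$ examples.

## 6. Conclusion

We determined the optimal guarantee of $k$-labelset reductions for every family of bounded example-based costs, and gave one progressive method that attains it. Small labelsets suffice for F1, Jaccard and subset 0/1 loss, however many labels there are. They do not suffice for precision or for general normal losses.

The results assume that the sub-problems are solved as well as $\mathcal H^k$ allows, and the lower bounds do not apply to methods that exploit the internal structure of $\mathcal H$. We leave open whether the factor $\ln^2k$ can be removed, and which criteria beyond those of Theorem 10 have nearly optimal voting rules that can be computed efficiently.

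## Appendix A. Proof

**Proof of Lemma 2** Write $\delta=\delta_k(\Gamma,\alpha)$, $B=\alpha^2/\epsilon$ and $\zeta=\epsilon/\alpha$. A fixed cost together with its minimizer is a hidden pair, so $\delta\ge1-\alpha$.

Fix $\mathbf v$. For a distribution $\pi$ on $\mathcal Y$, let $\mathbf m(\pi)=(\mathrm E_\pi[\chi_S])_{S\in\mathcal S}$. Define
$$\psi_{\mathbf c}=\min_\pi\big\{\alpha\,\mathrm E_\pi[\mathbf c]+B\|\mathbf m(\pi)-\mathbf v\|_1\big\}. \tag{7}$$
By the minimax theorem,
$$\psi_{\mathbf c}=\max_{\|\mathbf w\|_\infty\le B}\Big\{\sum_Sw_Sv_S+\min_{\mathbf a}\Big(\alpha\mathbf c(\mathbf a)-\sum_Sw_S\chi_S(\mathbf a)\Big)\Big\}.$$
Take an optimal $\mathbf w$. Let $q_{\mathbf v,\mathbf c}$ have nonconstant coefficients $\mathbf w$ and constant coefficient equal to the inner minimum. Then $q_{\mathbf v,\mathbf c}\le\alpha\mathbf c$ and $q_{\mathbf v,\mathbf c}[\mathbf v]=\psi_{\mathbf c}$. It remains to find a distribution $\rho$ such that
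$$\mathrm E_\rho[\mathbf c]\le\psi_{\mathbf c}+\delta+\epsilon\quad\text{for all }\mathbf c\in\Gamma. \tag{8}$$

Let $\pi_{\mathbf c}$ attain (7), and put $\mathbf e_{\mathbf c}=\mathbf m(\pi_{\mathbf c})-\mathbf v$. If $\|\mathbf e_{\mathbf c}\|_1>\zeta$, then $\psi_{\mathbf c}+\delta\ge B\zeta+1-\alpha=1$, and every $\rho$ satisfies (8) for this cost. Let $\Gamma'$ contain the remaining costs. For $\mathbf c\in\Gamma'$, define
$$\pi'_{\mathbf c}(\mathbf a)=\frac{\pi_{\mathbf c}(\mathbf a)+2^{-K}\big(\zeta-\sum_Se_{\mathbf c,S}\chi_S(\mathbf a)\big)}{1+\zeta}.$$
The term added in the numerator is nonnegative and has total mass $\zeta$. Hence $\pi'_{\mathbf c}$ is a distribution, and $\mathrm E_{\pi'_{\mathbf c}}[\mathbf c]\le\mathrm E_{\pi_{\mathbf c}}[\mathbf c]+\zeta$. By orthogonality of the parities, $\mathbf m(\pi'_{\mathbf c})=\mathbf v/(1+\zeta)$, which does not depend on $\mathbf c$.

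Consequently, drawing $\mathbf c$ from any finitely supported distribution on $\Gamma'$ and then $\tilde{\mathbf y}\sim\pi'_{\mathbf c}$ gives a $k$-hidden pair. By (2),
$$\min_{\mathbf b}\mathrm E[\mathbf c(\mathbf b)]\le\delta+\alpha\,\mathrm E[\mathbf c(\tilde{\mathbf y})]\le\delta+\mathrm E[\psi_{\mathbf c}]+\epsilon.$$
By the minimax theorem, (8) can be satisfied simultaneously on any finite subset of $\Gamma'$. Each constraint defines a closed subset of the compact simplex of distributions on $\mathcal Y$, so a single $\rho$ satisfies all of them. ■

**Proof of Lemma 3** *The random problem.* Independently for each $\mathbf x$, draw $(\mathbf c_{\mathbf x},h^*(\mathbf x))$ from $P_{\mathbf x}$. Let $\mathcal D$ be uniform on the pairs $(\mathbf x,\mathbf c_{\mathbf x})$. Independently of these, draw *decoys* $h^0,\dots,h^{2^r-1}\colon\mathcal X\to\mathcal Y$. All their values are independent, and $h^i(\mathbf x)$ has the marginal law of $\tilde{\mathbf y}$ under $P_{\mathbf x}$.

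We identify a vector-valued classifier with the set of its coordinate functions. Put
$$\mathcal H^-=h^1\cup\dots\cup h^{2^r-1},\qquad\mathcal H=\mathcal H^-\cup h^*.$$
The decoy $h^0$ is used only in the analysis.

Fix an order on all maps $\mathcal X\to\{0,1\}^k$. For a class $F$, let $\mathcal A_F$ be the exact learner that returns the first minimizer in $F^k$. The *real run* of the reduction uses $\mathcal A_{\mathcal H}$. The *decoy run* uses $\mathcal A_{\mathcal H^-}$, with the same sample and coins. The decoy run is determined by the tuple $\Omega$ consisting of the sample, the coins and $h^1,\dots,h^{2^r-1}$.

Say that $F$ *upsets* the decoy run if $\mathcal A_{\mathcal H^-\cup F}$ would answer one of its calls differently. A superset of an upsetting set is upsetting. If the real and decoy runs differ, then $h^*$ is upsetting. An answer contains only $k$ coordinate functions, so in that case $h^*[S]$ is upsetting for some $k$-labelset $S$.

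*A fresh decoy is rarely upsetting.* Consider a third run, with the learner $\mathcal A_{\mathcal H^-\cup h^0}$. Call an index $i$ *exposed* if some answer in this run contains a function that belongs to $h^i$ and to no other decoy. At most $kQ$ indices are exposed. The decoys are exchangeable and independent of the sample and coins, so index $0$ is exposed with probability at most $kQ2^{-r}$.

If $h^0$ is upsetting, the third run follows the decoy run until the first changed answer. That answer contains a function outside $\mathcal H^-$, and hence exposes index $0$. It follows that, for every $S$,
$$\Pr(h^0[S]\text{ is upsetting})\le kQ2^{-r}.$$

*The planted classifier resembles a fresh decoy.* Given $\Omega$, the values $h^*(\mathbf x)[S]$ are independent across instances. Each has the same law as $h^0(\mathbf x)[S]$, unless $\mathbf x$ is sampled and informative for $S$. At such an instance, conditioning on $\mathbf c_{\mathbf x}$ increases any probability by a factor of at most $\lambda$. Hence, when at most $\ell$ sampled instances are informative for $S$, the conditional law of $h^*[S]$ is at most $\lambda^\ell$ times that of $h^0[S]$. A union bound over $S$ gives
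$$\Pr(\text{the real and decoy runs differ})\le K^k(\xi+\lambda^\ell kQ2^{-r}). \tag{9}$$

*Comparing the costs.* At every unsampled instance, the cost $\mathbf c_{\mathbf x}$ keeps its original law given $\Omega$. The output of the decoy run therefore has expected cost at least
$$\frac1{|\mathcal X|}\sum_{\mathbf x}\min_{\mathbf b}\mathrm E_{P_{\mathbf x}}[\mathbf c(\mathbf b)]-\frac N{|\mathcal X|}.$$
Since costs lie in $[0,1]$, the real run improves on this by at most the right side of (9). On the other hand,
$$\mathrm E[\mathrm{OPT}]\le\mathrm E[\mathrm{cost}(h^*)]=\frac1{|\mathcal X|}\sum_{\mathbf x}\mathrm E_{P_{\mathbf x}}[\mathbf c(\tilde{\mathbf y})].$$
The claimed inequality thus holds on average over $(\mathcal H,\mathcal D)$, and hence for some fixed choice. ■

**Proof of Lemma 5** Consider any majorants and any hidden reference. Each term of $p_{\mathbf y}(\tilde{\mathbf y})$ involves at most $k$ labels of $\tilde{\mathbf y}$, so its expectation is unchanged if $\tilde{\mathbf y}$ is replaced by an independent copy. Hence
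$$\mathrm E[G(\mathbf y,\tilde{\mathbf y})]\le\mathrm E[p_{\mathbf y}(\tilde{\mathbf y})]\le\max_{\mathbf a}\mathrm E[p_{\mathbf y}(\mathbf a)].$$

Conversely, $U_k(\mu)$ is the value of the linear program that maximizes $\sum_{\mathbf y,\mathbf a}\mu(\mathbf y)\pi_{\mathbf y}(\mathbf a)G(\mathbf y,\mathbf a)$ over $\pi_{\mathbf y}\ge0$ and free $\mathbf v$, subject to
$$\sum_{\mathbf a}\pi_{\mathbf y}(\mathbf a)=1,\qquad\sum_{\mathbf a}\pi_{\mathbf y}(\mathbf a)\chi_S(\mathbf a)=v_S$$
for all $\mathbf y$ in the support of $\mu$ and all $S\in\mathcal S$. The program is feasible and bounded.

Write the dual multipliers as $\mu(\mathbf y)p_{\mathbf y,\emptyset}$ and $\mu(\mathbf y)p_{\mathbf y,S}$. The dual minimizes $\mathrm E[p_{\mathbf y,\emptyset}]$ subject to $p_{\mathbf y}\ge G(\mathbf y,\cdot)$ and $\mathrm E[p_{\mathbf y,S}]=0$ for all $S\in\mathcal S$. By strong duality, there are majorants whose $\mu$-average is the constant $U_k(\mu)$. ■
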